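\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[margin=32mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\nreach}{\not\rightsquigarrow}

\title{A short proof of the presolving bound\\ for the influence maximization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the analysis by Chen, Chen, Dai, Yuan, and Zhang of two presolving methods for the influence maximization problem (IMP). Their main theorem concerns a complete network with $n$ nodes and activation probabilities at least $p$. Under a technical condition on $n$ and $p$, it bounds from below the probability that presolving leaves just $n+1$ variables and two linear constraints. We prove this theorem in a few lines, by arranging the nodes in a cycle and joining each node to the next by a path with at most two arcs. The proof does not need the technical condition, and it lowers the error term from $n(n-1)(1-p^2)^{n-1}$ to $n(1-p^2)^{n-1}$. A short induction further shows that $p^2$ can be replaced by $p$ in the original bound. We also correct a sign oversight in the original statement and give a direct proof of the accompanying results on one-way bipartite networks.

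\medskip
\noindent\textbf{Mathematics Subject Classification} 90C10 $\cdot$ 90C15 $\cdot$ 05C80
\end{abstract}

\section{Introduction}

A product or an opinion adopted by a few members of a network can spread to many others. The \emph{influence maximization problem} (IMP) asks where such a spread should be started. Given a node set $\V$ and a budget $K\in\mathbb{Z}_{++}$, it reads
\[
\max_{\mathcal{S}\subseteq\V,\ |\mathcal{S}|\le K}\sigma(\mathcal{S}),
\]
where $\sigma(\mathcal{S})$ is the expected number of nodes eventually activated by the seed set $\mathcal{S}$. Exact algorithms sample a set $\Omega$ of scenarios and solve an integer program with a variable and a constraint for every node in every scenario. This program is large, so it matters how much of it can be removed in advance.

Chen et al.\ \cite{Chen} introduced two presolving methods for this purpose, the \emph{strongly connected nodes aggregation} (SCNA) and the \emph{isomorphic nodes aggregation} (INA). Their main guarantee is the following theorem. Here $[x]_+:=\max\{x,0\}$, and the other terms are defined in Section~\ref{sect:model}.

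\begin{theorem}[{\cite[Theorem 4.5]{Chen}}]\label{thm:source}
Let $\Omega$ be a finite set of scenarios sampled under the independent cascade model on a complete network with $n$ nodes, all of whose activation probabilities are at least $p\in(0,1]$. Assume that
\begin{equation}\label{eq:cond}
\max\left\{(n-1)(1-p^2)^{\frac n2+1},\ 2(1-p^2)^{\frac{3n}{16}-1}\right\}\le 1.
\end{equation}
Then the SCNA and INA leave $n+1$ variables and two linear constraints with probability at least
\begin{equation}\label{eq:pstar}
[1-\delta]_+^{|\Omega|},\qquad\text{where }\delta:=n(n-1)(1-p^2)^{n-1}.
\end{equation}
\end{theorem}

In \cite{Chen} the bound is printed without the positive part. In that form it can exceed one; see Remark~\ref{rem:sign}.

\subsection{Literature review}

Kempe et al.\ \cite{Kempe} formulated the IMP and described the spread of influence by random live-arc graphs. The sampled problem is a \emph{stochastic maximal covering location problem} (SMCLP). G\"uney et al.\ \cite{Guney} solved it by Benders decomposition and proposed the reduction called \emph{singleton node aggregation} (SNA) in \cite{Chen}.

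The only proof of Theorem~\ref{thm:source} that we know of is the original one. It first compares the network with one in which all activation probabilities equal $p$. It then invokes \cite[Lemma 4.4]{Chen}, which says that under \eqref{eq:cond} the resulting random digraph is strongly connected with probability at least $1-\delta$. The proof of that lemma is deferred to a separate report, which was not available to us.

Connectivity of random graphs is usually estimated by summing over all sizes of a component or a cut. Gilbert \cite{Gilbert} treated undirected graphs in this way. For digraphs, the threshold for strong connectivity is $p=(\ln n)/n$; see Pal\'asti \cite{Palasti} and Graham and Pike \cite{Graham}. For dense graphs there is also the classical diameter-two argument, usually attributed to Moon and Moser \cite{Moon}. It observes that the two-arc paths between two nodes are independent and takes a union bound over all pairs. It is now a standard exercise \cite{Exercise}, and Kim and Phillips \cite{Kim} recently used a rooted variant for randomly oriented divisor graphs.

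The diameter-two argument is the closest precedent for our proof, and the estimate for a single pair of nodes in Lemma~\ref{lem:main} is taken from it. Summed over all pairs, that estimate already yields the error term $\delta$, a fact that does not seem to have been recorded in connection with Theorem~\ref{thm:source}. Our proof uses only $n$ of the $n(n-1)$ pairs.

\subsection{Contributions and outline}

This paper makes three contributions.
\begin{itemize}
\item We prove Theorem~\ref{thm:source} from the definitions, with one product of probabilities and one union bound over $n$ events. There is no comparison with a homogeneous network, no sum over cuts, and no use of \eqref{eq:cond}. The error term becomes $\delta/(n-1)$.
\item We show by a short induction that $\delta$ can also be replaced by $n(n-1)(1-p)^{n-1}$. The guarantee then applies to $p$ of order $(\ln n)/n$, a range that paths with two arcs cannot cover.
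\item We reprove the results of \cite{Chen} on one-way bipartite networks. Two linear inequalities replace the repeated perturbation of an optimal solution used there to show that the linear programming (LP) relaxation is tight.
\end{itemize}

Section~\ref{sect:model} fixes the notation. Section~\ref{sect:complete} contains the whole proof of Theorem~\ref{thm:source}, and Section~\ref{sect:bip} treats bipartite networks. Section~\ref{sect:ext} gives the bound with $p$ in place of $p^2$, and Section~\ref{sect:concl} concludes.

\section{Propagation models and problem formulation}\label{sect:model}

Let $\G=(\V,\A)$ be a directed network. Each scenario $\omega\in\Omega$ has a weight $p^\omega=1/|\Omega|$ and a \emph{live-arc graph} $\G^\omega=(\V,\A^\omega)$ with $\A^\omega\subseteq\A$. These graphs are sampled independently by one of two rules.
\begin{itemize}
\item \emph{Independent cascade model} (ICM). The arcs are live independently, arc $(i,j)$ with its activation probability $\pi_{ij}$.
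\item \emph{Linear threshold model} (LTM). Every node keeps at most one incoming arc, chosen at random. The distribution of this choice plays no role below.
\end{itemize}
For a given scenario, write $i\reach j$ if $\G^\omega$ has a directed path, possibly of length zero, from $i$ to $j$. The \emph{reachability set} of node $i$ is $\R(\G^\omega,i):=\{j\in\V: j\reach i\}$. Let $y_j$ indicate that $j$ is a seed and $z_i^\omega$ that $i$ is activated in scenario $\omega$. The SMCLP formulation is
\begin{subequations}\label{eq:smclp}
\begin{align}
\max_{\by,\,\bz\ \text{binary}}\quad & \sum_{\omega\in\Omega}p^\omega\sum_{i\in\V}z_i^\omega\\
\text{s.t.}\quad & \sum_{j\in\R(\G^\omega,i)}y_j\ge z_i^\omega, \qquad \forall~\omega\in\Omega,\ \forall~i\in\V,\label{eq:reach}\\
& \sum_{j\in\V}y_j\le K.\label{eq:budget}
\end{align}
\end{subequations}

For fixed $\by$, it is optimal to take $z_i^\omega=\min\{1,\sum_{j\in\R(\G^\omega,i)}y_j\}$. Hence $z$-variables with the same reachability set can be merged, by adding their objective coefficients and keeping one copy of their constraint \eqref{eq:reach}. The SCNA merges the variables of each strongly connected component of each $\G^\omega$. The INA merges variables of different scenarios whose reachability sets are equal. The SNA substitutes $y_i$ for $z_i^\omega$ and drops its constraint when $\R(\G^\omega,i)=\{i\}$. As in the analysis of \cite{Chen}, each method is applied exhaustively.

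Two nodes of one graph have the same reachability set exactly when they lie in the same strongly connected component. The definitions therefore amount to the following.

\begin{observation}\label{obs:count}
The SCNA and INA leave the variables $\by$, the constraint \eqref{eq:budget}, and one $z$-variable with one constraint for each distinct reachability set.
\end{observation}

\section{Theoretical analysis}

\subsection{Complete network under the ICM}\label{sect:complete}

In this subsection, $\V=\{1,\dots,n\}$ with $n\ge2$, every ordered pair of distinct nodes is an arc, and the scenarios follow the ICM with $\pi_{ij}\ge p\in(0,1]$ for all $(i,j)\in\A$. (The case $n=1$ is trivial.) Condition \eqref{eq:cond} is not assumed.

\begin{lemma}\label{lem:main}
Each $\G^\omega$ is strongly connected with probability at least $1-n(1-p^2)^{n-1}$.
\end{lemma}

\begin{proof}
If $1\reach2\reach\cdots\reach n\reach1$, then $\G^\omega$ is strongly connected. Hence, reading $n+1$ as $1$,
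\begin{equation}\label{eq:cycle}
\Prob(\G^\omega\text{ is not strongly connected})\le\sum_{i=1}^n\Prob(i\nreach i+1).
\end{equation}
The arc $i\to i+1$ and the paths $i\to k\to i+1$ with $k\notin\{i,i+1\}$ are $n-1$ arc-disjoint paths. So they are live independently, each with probability at least $p^2$, and every term of the sum is at most $(1-p^2)^{n-1}$.
\end{proof}

\begin{theorem}\label{thm:main}
The SCNA and INA reduce formulation \eqref{eq:smclp} to $n+1$ variables and two linear constraints with probability at least
\[
\left[1-n(1-p^2)^{n-1}\right]_+^{|\Omega|}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main} and the independence of the scenarios, all $\G^\omega$ are strongly connected with at least this probability. In that event $\V$ is the only reachability set, and Observation~\ref{obs:count} gives the counts.
\end{proof}

Since $n(1-p^2)^{n-1}\le\delta$, this proves Theorem~\ref{thm:source}.

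\begin{remark}\label{rem:sign}
\upshape
Theorem~\ref{thm:main} also gives the bound as printed in \cite{Chen}, namely $(1-\delta)^{|\Omega|}$, unless this is an even power of a negative number. Condition \eqref{eq:cond} does not exclude that case, and the printed bound can then be false. Take $n=20$ and $1-p^2=0.76$. Condition \eqref{eq:cond} says that $0.76^{11}\le 1/19$ and $0.76^{11}\le1/16$, and both hold because $0.76^{11}<0.049$. However, $\delta=380\cdot0.76^{19}>2.06$, so $(1-\delta)^{|\Omega|}>1$ for even $|\Omega|$. Proposition~\ref{prop:sign} shows that such failures occur only for $18\le n\le28$.
\end{remark}

\subsection{One-way bipartite network under the LTM}\label{sect:bip}

We turn to the other case analyzed in \cite{Chen}. Here $\V$ is partitioned into a set $\M$ of sources and a set $\N$ of targets, $\A\subseteq\M\times\N$, and the scenarios follow the LTM.

\begin{theorem}[{\cite[Theorem 4.1]{Chen}}]
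The SNA and INA reduce formulation \eqref{eq:smclp} to at most $|\M|+|\N|+|\A|$ variables and $|\A|+1$ linear constraints.
\end{theorem}

\begin{proof}
We count as in \cite{Chen}. A reachability set is either a singleton or the set $\{i,j\}$ belonging to the head of a live arc $(i,j)$. The SNA removes the singletons, and the INA leaves at most one $z$-variable and one constraint per arc.
\end{proof}

Let $\A'$ be the set of arcs that are live in some scenario, and let $c_{ij}$ be the total weight of the scenarios in which $(i,j)$ is live. Let $s_j:=1-\sum_{i:(i,j)\in\A'}c_{ij}\in[0,1]$ be the total weight of those in which target $j$ has no live incoming arc. The reduced formulation maximizes
\[
f(\by,\bz):=\sum_{i\in\M}y_i+\sum_{j\in\N}s_jy_j+\sum_{(i,j)\in\A'}c_{ij}z_{ij}
\]
over binary $(\by,\bz)$ satisfying \eqref{eq:budget} and $z_{ij}\le y_i+y_j$ for all $(i,j)\in\A'$.

\begin{proposition}[{\cite[Proposition 4.3]{Chen}}]
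The LP relaxation of the reduced formulation has a binary optimal solution, which can be found in strongly polynomial time.
\end{proposition}

\begin{proof}
We may assume $K\le|\V|$. At any feasible point of the relaxation, the inequalities $z_{ij}\le y_i+y_j$ and $z_{ij}\le1$ give, respectively,
\begin{align*}
f(\by,\bz)&\le L_1(\by):=\sum_{i\in\M}\Bigl(1+\sum_{j:(i,j)\in\A'}c_{ij}\Bigr)y_i+\sum_{j\in\N}y_j,\\
f(\by,\bz)&\le L_2(\by):=\sum_{i\in\M}y_i+\sum_{j\in\N}s_jy_j+\sum_{(i,j)\in\A'}c_{ij}.
\end{align*}
In both functions, the sources have coefficients at least $1$ and the targets have coefficients in $[0,1]$. Each function is maximized over $\{\by\in[0,1]^{\V}:\sum_jy_j\le K\}$ by selecting $K$ nodes with the largest coefficients, with ties broken in favor of sources.

If $K\le|\M|$, the maximizer of $L_1$ selects only sources, so $z_{ij}:=y_i$ is feasible and gives $f=L_1$. If $K>|\M|$, the maximizer of $L_2$ selects all sources, so $z_{ij}:=1$ is feasible and gives $f=L_2$. In either case, sorting produces a binary point that attains an upper bound for the relaxation.
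\end{proof}

\section{Extensions}\label{sect:ext}

We return to the setting of Section~\ref{sect:complete} and show that the square in $1-p^2$ can be removed. We keep \eqref{eq:cycle} and change only the estimate for a single pair. Revealing the arcs one node at a time is a standard technique (see, e.g., Karp \cite{Karp}), but we have not met the following inequality in the literature.

\begin{lemma}\label{lem:step}
For distinct nodes $i$ and $j$, we have $\Prob(i\nreach j)\le(n-1)(1-p)^{n-1}$.
\end{lemma}

\begin{proof}
Put $q:=1-p$ and use induction on $n$. For $n=2$, the probability is $1-\pi_{ij}\le q$. For $n\ge3$, let $X$ be the set of heads of the live arcs leaving $i$. If $i\nreach j$, then $j\notin X$, and either $X$ is empty or its smallest node does not reach $j$ in $\G^\omega-i$. The graph $\G^\omega-i$ is independent of $X$, and the induction hypothesis applies to it. Therefore
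\[
\Prob(i\nreach j)\le\Prob(X=\varnothing)+\Prob(j\notin X)\,(n-2)q^{n-2}\le q^{n-1}+(n-2)q^{n-1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:strong}
The SCNA and INA reduce formulation \eqref{eq:smclp} to $n+1$ variables and two linear constraints with probability at least
\begin{equation}\label{eq:strong}
\left[1-n(n-1)(1-p)^{n-1}\right]_+^{|\Omega|}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:cycle} and Lemma~\ref{lem:step}, each $\G^\omega$ fails to be strongly connected with probability at most $n(n-1)(1-p)^{n-1}$. Now argue as in Theorem~\ref{thm:main}.
\end{proof}

Since $1-p\le1-p^2$, this is a second proof of Theorem~\ref{thm:source}, and it does not use the diameter-two argument. The value \eqref{eq:strong} is at least $1-|\Omega|n^2e^{-(n-1)p}$. For fixed $|\Omega|$ and $\gamma>0$, it therefore tends to one when $p\ge(2+\gamma)(\ln n)/n$. In contrast, \eqref{eq:pstar} is positive only when $p^2\ge(2-o(1))(\ln n)/n$.

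Theorem~\ref{thm:strong} also lets us return to the case left aside in Remark~\ref{rem:sign}.

\begin{proposition}\label{prop:sign}
Fix $n$ and an even number of scenarios. Theorem~\ref{thm:source} remains true with $(1-\delta)^{|\Omega|}$ in place of $[1-\delta]_+^{|\Omega|}$ if and only if $n\notin\{18,\dots,28\}$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sign}.
\end{proof}

\section{Concluding remarks}\label{sect:concl}

The size of the presolved formulation is determined by the number of distinct reachability sets. On a complete network, this number is one as soon as every node reaches its successor on a fixed cycle in every scenario. Together with the classical estimate for paths with two arcs, this proves the theorem of Chen et al.\ without its technical condition and with a smaller error term. Together with Lemma~\ref{lem:step}, it extends the theorem to activation probabilities about twice the threshold for strong connectivity. Both arguments use the completeness of the network. It would be useful to have comparably simple bounds on the number of distinct reachability sets in sparse networks.

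\appendix
\section{Proof of Proposition \ref{prop:sign}}\label{app:sign}

This computation concerns only the missing positive part and is not used elsewhere.

\begin{proof}
If $p=1$, then $\delta=0$ and there is nothing to prove, so let $p<1$. Condition \eqref{eq:cond} then forces $n\ge6$. For $n\ge6$, solving its two inequalities for $1-p^2$ shows that it is equivalent to $\delta\le\min\{a_n,b_n\}$, where
\[
a_n:=\frac{n}{n-1}\,(n-1)^{\frac{6}{n+2}},\qquad
b_n:=n(n-1)\,2^{-\frac{16(n-1)}{3n-16}}.
\]
Both $\ln(n-1)/(n+2)$ and $(n-1)/(3n-16)$ decrease for $n\ge6$. Hence $a_n$ decreases and $b_n$ increases. Direct evaluation gives
\[
b_{14}=\tfrac{182}{256},\qquad b_{17}<1.71,\qquad b_{18}>2.14,\qquad a_{28}>2.004,\qquad a_{29}<1.98.
\]

If $18\le n\le28$, choose $p$ so that $\delta=\min\{a_n,b_n\}$. Then \eqref{eq:cond} holds and $\delta>2$, so $(1-\delta)^{|\Omega|}>1$ cannot be a lower bound for a probability.

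For all other $n$, condition \eqref{eq:cond} gives $\delta<1.98$. Theorem~\ref{thm:main} covers $\delta\le1$, so suppose $\delta>1$. Then $n\ge15$, because $b_{14}<1$. Considering $p\le1/2$ and $p\ge1/2$ separately gives $1/(1+p)\le\max\{1-p^2,\,2/3\}$. Consequently,
\[
n(n-1)(1-p)^{n-1}=\frac{\delta}{(1+p)^{n-1}}
\le\delta\max\left\{\frac{\delta}{n(n-1)},\ \Bigl(\frac23\Bigr)^{n-1}\right\}<0.02.
\]
By Theorem~\ref{thm:strong}, the probability in question is at least $0.98^{|\Omega|}\ge(1-\delta)^{|\Omega|}$.
\end{proof}

\end{document}
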